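# Instance-Optimal Randomized Low-Rank Matrix Approximation Using a Single View

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-pass, or 1-view, method builds a rank-$p$ approximation from two sketches, $A\Omega$ and $A^*\Psi$, whose test matrices are chosen before $A$ is seen. This paper asks how accurate such a method can be on a given singular spectrum, and whether the spectrum must be known to reach that accuracy. First, we give a method that uses no prior information, and we bound its expected excess Frobenius error by an explicit function of the singular values. Secondly, we prove that in large ambient dimension the same function is a lower bound for every 1-view method. This holds even if the method is told all the singular values and may use any test matrices and any post-processing. The two bounds agree for every spectrum, up to absolute constant factors in the error and the sketch size. The formula also shows what is lost by giving up a second view. The tail of the spectrum acts as noise that hides the order of nearly equal singular values around the target rank.

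## 1. Introduction

When a matrix is expensive to access, the cost of a randomized low-rank approximation is governed by the number of views, or passes, that it needs [6]. The extreme case is a single view. Here the range and the co-range are sketched at the same time, and the approximation is built from the two sketches alone [4, 9, 13, 16].

The accuracy of 1-view methods depends strongly on the singular spectrum. Existing theory bounds the error of particular algorithms, or shows that some worst-case matrix is hard. It does not say what the best achievable error is for the spectrum at hand. This study determines that error, up to constants, and gives one algorithm that attains it for all spectra.

### 1.1. Motivation

Tropp et al. [13] proposed different oversampling rules for flat, moderately decaying and rapidly decaying spectra. They compared these rules with an oracle that picks the parameters in hindsight. Bjarkason [2] was interested in Jacobians of reservoir models, where one view is one parallel batch of direct and adjoint simulations. He regarded the need for prior spectral information as a main weakness of 1-view methods. His remedy used sketches of equal size and chose a truncation parameter after sketching. In experiments it came close to the best parameter choice, but no guarantee was proved.

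We take up this question in a stronger form. The competitor may be *any* 1-view method, and it knows *every* singular value. Accuracy is measured by the excess over the optimal rank-$p$ error, as in the experiments of [2, 13]. The excess can be many orders of magnitude smaller than the error itself, so a constant-factor comparison of excesses is demanding.

### 1.2. Contributions and outline of the paper

Section 2 defines the oracle error, and section 3 reviews earlier work. Section 4 presents Algorithm 4.1 and the main results. Theorem 4.1 bounds the excess error of the algorithm by a function $\Phi$ of the spectrum. Theorem 4.2 bounds the oracle error from below by the same function. Together they show that exact knowledge of the spectrum is worth at most a constant factor in sketch size and in excess error (Corollary 4.3). No assumption is made on decay, gaps or multiplicities.

Section 5 evaluates $\Phi$ for several types of spectra and compares one view with two. The proofs are in Appendices A and B.

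## 2. Preliminaries

Matrices are real, and $A^*$ is the transpose. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The letter $c$ denotes a positive absolute constant that may change between lines.

The singular values of $A\in\mathbb R^{n_r\times n_c}$ are $\lambda_1\ge\lambda_2\ge\cdots$, extended by zeros. The $i$th singular value of any other matrix is $\sigma_i(\cdot)$. The target rank is $p$, and $[\![A]\!]_p$ is a best rank-$p$ approximation. Put
$$d_i=\lambda_i^2,\qquad \mu=d_p,\qquad \tau_k^2=\sum_{j>k}d_j,\qquad \nu_k=\tau_k^2/k .$$
The *excess error* of a matrix $\hat A$ of rank at most $p$ is
$$\mathcal E(A,\hat A)=\|A-\hat A\|_F^2-\tau_p^2 .$$

A *1-view method of width $k$* draws test matrices $\Omega$ and $\Psi$, each with at most $k$ columns, from any joint distribution that does not depend on $A$. It receives $A\Omega$ and $A^*\Psi$ and returns a matrix $\hat A$ of rank at most $p$. For a finite list $\lambda$ of nonzero singular values, the *oracle error* is
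$$\mathrm{OPT}_k(\lambda)=\liminf_{n\to\infty}\ \inf_{\text{methods of width }k}\ \sup_{A}\ \mathbb E\,\mathcal E(A,\hat A). \tag{2.1}$$
The supremum is over $n\times n$ matrices whose nonzero singular values are exactly $\lambda$. The method may depend on $\lambda$. The limit removes effects that come from a small null space. For example, if $A$ is orthogonal and $\Omega$ has $p$ orthonormal columns, then $A\Omega\Omega^*$ has no excess error.

We use three standard facts about a standard Gaussian matrix $\Gamma$.

**(G1)** For fixed $M_1$ and $M_2$,
$$\mathbb E\|M_1\Gamma M_2\|\le\|M_1\|\|M_2\|_F+\|M_1\|_F\|M_2\| .$$
A deviation from the mean of $u\|M_1\|\|M_2\|$ or more, in a given direction, has probability at most $e^{-u^2/2}$ [6, Sect. 10].

**(G2)** If $\Gamma$ is $a\times b$ with $b\ge2a\ge4$, then $\mathbb P\{\|\Gamma^\dagger\|\ge 2eu/\sqrt b\}\le u^{-(b-a+1)}$ [6, App. A].

**(G3)** If $\Gamma$ has $k$ columns and $M$ is symmetric, then
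$$\|\Gamma^*M\Gamma-(\operatorname{tr}M)I\|\lesssim\sqrt k\,\|M\|_F+k\|M\|$$
in expectation, and hence with probability at least $0.99$. This is the Hanson–Wright inequality [11] applied on a net of the unit sphere.

## 3. Existing 1-view methods and bounds

The baseline method [13], also called the generalized Nyström method [9], takes an orthonormal basis $Q$ for the range of $A\Omega$. It computes $X=(\Psi^*Q)^\dagger\Psi^*A$ and returns $Q[\![X]\!]_p$. Following Woolfe et al. [16], Bjarkason [2] keeps only the leading left singular vectors of $A\Omega$ in $Q$, which allows the two sketches to have equal size.

With sketch sizes proportional to $k$, the analysis in [13] bounds the Frobenius error by $\tau_p+O(\tau_k)$. This corresponds to an excess of $O(\tau_p\tau_k)$. Relative-error guarantees are given in [4, 3]. Epperly and Webber [5] identify minimax optimal test matrices and sharp bounds for sketched least squares and the randomized SVD. Lazzarino et al. [7] give a posteriori error estimators for the generalized Nyström method.

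Lower bounds for general matrix-vector algorithms, such as [1, 12, 17], are proved on specially chosen hard spectra. We are not aware of an earlier matching lower bound for all 1-view methods on each prescribed spectrum.

## 4. A 1-view method that needs no prior information

Algorithm 4.1 forms $Q$ and $X$ as in [2], keeping half of the singular vectors of the range sketch. Only the final truncation is different. The least-squares residual gives an estimate $\hat\nu$ of the noise in $X$. Singular values that cannot be told apart from the $p$th are treated as tied, and the tie is broken at random. Components below the noise level are dropped.

---

**Algorithm 4.1** Randomized 1-view method with self-tuned truncation.

**INPUT:** Matrix $A\in\mathbb R^{n_r\times n_c}$ and integers $1\le p\le k$, with $h=2k\le\min(n_r,n_c)$.

**RETURNS:** Approximation $\hat A$ of rank at most $p$.

1. Draw independent standard Gaussian matrices $\Omega\in\mathbb R^{n_c\times 4k}$ and $\Psi\in\mathbb R^{n_r\times4k}$.
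2. In one view, form $Y_c=A\Omega$ and $Y_r=A^*\Psi$.
3. Let $Q$ contain $h$ leading left singular vectors of $Y_c$.
4. Set $T=(\Psi^*Q)^\dagger$ and $X=TY_r^*$.
5. Set $\hat\nu=c_0(\|T\|^2+1/h)\,\|Y_r^*-\Psi^*QX\|^2$.
6. Find the eigenvalues $\theta_1\ge\dots\ge\theta_h$ and orthonormal eigenvectors $\hat u_i$ of $XX^*$.
7. Let $\hat w$ be the positive solution of the following equation, or $\hat w=0$ if $\hat\nu=0$:
$$\hat w=\hat\nu\Big(1+\frac{\theta_p}{h}\sum_{i=1}^h\frac1{|\theta_i-\theta_p|+\hat w}\Big).$$
8. Select all $i$ with $\theta_i>\theta_p+\hat w$. Complete the selection to $p$ indices with a uniformly random subset of $\{i:|\theta_i-\theta_p|\le\hat w\}$.
9. Keep the selected indices with $\theta_i\ge\hat\nu$, and return $\hat A=Q\sum_{i\text{ kept}}\hat u_i\hat u_i^*X$.

---

Here $c_0$ is a sufficiently large absolute constant. The right side in step 7 is nonincreasing in $\hat w$, so the solution is unique. Apart from the view and this scalar equation, $\hat A$ is obtained in factored form with $O((n_r+n_c)k^2)$ operations. Steps 1–6 do not involve $p$, so the rank can be chosen after the view.

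### 4.1. Accuracy of Algorithm 4.1

Let $\Delta_{ij}=d_i-d_j$ and $m(t)=\#\{i:|d_i-\mu|\le t\}$. The pairs of close singular values on opposite sides of the target rank form the set
$$\mathcal N=\{(i,j): i\le p<j,\ 0<\Delta_{ij}\le\mu/4\}.$$
Define $\Phi_k=\Phi_k^{\rm rg}+\Phi_k^{\rm cl}$, where
$$\Phi_k^{\rm rg}=\sum_{i\le p}\min(d_i,\nu_k),\qquad 
\Phi_k^{\rm cl}=\sum_{(i,j)\in\mathcal N}\frac{\Delta_{ij}}{m(2\Delta_{ij})+k\Delta_{ij}^2/(\mu\nu_k)}. \tag{4.1}$$
If $\tau_k=0$, put $\Phi_k=0$.

The *range term* $\Phi^{\rm rg}_k$ arises because the leading singular vectors do not lie exactly in the sketched spaces. The *cluster term* $\Phi^{\rm cl}_k$ is the cost of confusing the $i$th singular vector with the $j$th. It is small when their gap is very small, since the confusion is then cheap. It is also small when the gap is large, since the confusion is then slight.

**Theorem 4.1 (Average excess error).** *For every matrix $A$ and all $p$ and $k$ as above, Algorithm 4.1 satisfies*
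$$\mathbb E\,\mathcal E(A,\hat A)\lesssim\Phi_k .$$

The proof is in Appendix A.

### 4.2. Can prior information help?

**Theorem 4.2 (Lower bound for each spectrum).** *There is an absolute integer $L$ such that, for every spectrum $\lambda$ and all $1\le p\le k$,*
$$\mathrm{OPT}_k(\lambda)\gtrsim\Phi_{Lk}.$$

The proof is in Appendix B. Applying Theorem 4.1 with parameters $Lk$ and $\lfloor k/4\rfloor$ gives the main conclusion.

**Corollary 4.3 (Instance optimality).** *Let $p\le k$, and let $A$ have nonzero singular values $\lambda$. Algorithm 4.1, run with sketches of width $4Lk$, satisfies*
$$\mathbb E\,\mathcal E(A,\hat A)\lesssim\mathrm{OPT}_k(\lambda).$$
*Moreover, if $k\ge4p$, then*
$$\Phi_{Lk}\lesssim\mathrm{OPT}_k(\lambda)\lesssim\Phi_{\lfloor k/4\rfloor}.$$

The difficulty in Theorem 4.2 is that the products are exact and the spectrum is fixed. Noise cannot be added to $A$, so it has to be found in the given tail. We show that the usable information consists of three $k\times k$ matrices. A rotation within a cluster can be arranged to change only one of them. One part of the tail masks this change. In doing so it disturbs a second matrix, and another part of the tail masks that disturbance.

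### 4.3. Link to principal component analysis

Several ideas in the proofs come from statistics and learning theory. The weighted decomposition of the excess error and the use of gap-weighted perturbation bounds follow Reiss and Wahl [10]. Wahl [14] proved lower bounds for a fixed spectrum by a Cramér–Rao argument on the orthogonal group. He treated Gaussian models in which the noise is given. Our argument is of the same kind, but it is applied to the posterior distribution, along rotations that depend on the data. This is what handles large groups of tied singular values. Realizing a fractional projector as a random projector is familiar from online principal component analysis [15].

## 5. Application: common types of spectra

### 5.1. Heavy tails and polynomial decay

If $\nu_{Lk}\ge d_1$, then $\mathrm{OPT}_k\asymp\sum_{i\le p}d_i$. In this regime no 1-view method improves on the excess error of the zero matrix by more than a constant factor.

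Next let $\lambda_j=j^{-\rho}$ for $j\le r$, with $\rho>1/2$, $k\ge4p$ and $r\ge2Lk$. Pairs in $\mathcal N$ have $j\le2p$ and $\Delta_{ij}\gtrsim\mu(j-i)/p$. Hence
$$\Phi_k^{\rm cl}\le\sum_{\mathcal N}\frac{\mu\nu_k}{k\Delta_{ij}}\lesssim \frac{p^2\nu_k}{k},$$
and the range term dominates. With constants that depend on $\rho$,
$$\mathrm{OPT}_k\asymp p\,k^{-2\rho}.$$
The bound $O(\tau_p\tau_k)$ from section 3 decays only like $k^{1/2-\rho}$.

### 5.2. One view or two?

With a second view we could return $Q[\![Q^*A]\!]_p$. Its excess is at most $\sum_{i\le p}\min(d_i,\|(I-QQ^*)A\|^2)$, which has mean $O(\Phi_k^{\rm rg})$ by Lemma A.1. A second view therefore removes the cluster term.

The gain can be arbitrarily large. Take $p=1$, $k\ge8$ and $\varepsilon\le1/(4k)$. Let $d_1=1$ and $d_2=1-\varepsilon$, followed by $4Lk$ equal values with sum $\varepsilon^2k^2$. Two views give an excess of $O(k\varepsilon^2)$, whereas Corollary 4.3 gives $\mathrm{OPT}_k\asymp\varepsilon$.

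### 5.3. A bound without gaps

Each summand of $\Phi_k^{\rm cl}$ is at most $\lambda_p\tau_k/\big(2k\sqrt{m(2\Delta_{ij})}\big)$. Pairs in $\mathcal N$ satisfy $m(2\Delta_{ij})\ge j-p$ and $j-p\le4\tau_p^2/(3\mu)$. Summing over $i$ and $j$ gives
$$\Phi_k\lesssim\frac pk\,\tau_p\tau_k .$$
Thus Theorem 4.1 improves the order of the bound $O(\tau_p\tau_k)$ by at least the factor $p/k$ on every spectrum.

## 6. Conclusions

Up to absolute constants, the function (4.1) describes the best accuracy that one view can give on a prescribed spectrum. Two Gaussian sketches of equal size, followed by an inexpensive truncation rule, attain it without prior information.

The result has limits. The constants are not optimized, and no numerical experiments are reported. For exponentially decaying spectra, a constant factor in the width changes the error by more than a constant, so tuning rules such as those in [2] can still matter in practice. The lower bound concerns large ambient dimension, and it does not cover schemes that store a third sketch of the form $\Psi_2^*A\Omega_2$ with much wider test matrices. Other norms, and instance optimality for a fixed number $v\ge2$ of views, are not treated here.

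## Appendix A. Proof of Theorem 4.1

### A.1. The noise in the sketch

Write $\nu=\nu_k$, and put
$$B=Q^*A,\qquad R=(I-QQ^*)A,\qquad N=X-B,$$
$$\gamma^2=\|T\|^2+1/h,\qquad \eta=\gamma\|R\|,\qquad \nu_0=\gamma^2(\|R\|_F^2+h\|R\|^2).$$
Then $\|R\|^2\le h\eta^2\le\nu_0$. If $R=0$ the output is optimal, so we assume $R\ne0$.

**Lemma A.1.** *We have $\mathbb E\gamma^2\lesssim1/k$ and $\mathbb E\nu_0\lesssim\nu$. Conditionally on $\Omega$ and $\Psi^*Q$,*
$$N=\tilde T\Gamma R,\qquad \hat\nu=c_0\gamma^2\|\Gamma'R\|^2,$$
*where $\tilde T$ is a fixed $h\times h$ matrix with $\|\tilde T\|\le\gamma$, and $\Gamma,\Gamma'$ are independent $h\times n_r$ standard Gaussian matrices. Under the same conditioning, $\mathbb E\hat\nu\lesssim\nu_0$, $\mathbb E\|N\|^4\lesssim\nu_0^2$, and*
$$\mathbb P\{\|N\|^2>u\nu_0\}\le e^{-u\nu_0/(8\eta^2)}\quad(u\ge8),\qquad 
\mathbb P\{\hat\nu<c_1\nu_0\}\le e^{-c\nu_0/\eta^2}. \tag{A.1}$$
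*The constant $c_1$ can be made as large as desired by the choice of $c_0$.*

*Proof.* Write $A=A_1+A_2$ with $A_1=[\![A]\!]_h$. Let $\Omega_1$ be the $h\times2h$ matrix of coordinates of $\Omega$ along the leading $h$ right singular vectors. We have $\|(I-QQ^*)Y_c\|=\sigma_{h+1}(Y_c)\le\|A_2\Omega\|$ and $A_1\Omega=Y_c-A_2\Omega$. Therefore
$$\|(I-QQ^*)A_1\|\le2\|A_2\Omega\|\,\|\Omega_1^\dagger\| .$$
The two factors are independent, and $\|A_2\|^2=d_{h+1}\le\nu$. By (G1) and (G2), the left side has mean square $O(\nu)$. Since $A_1$ has rank at most $h$, it follows that $\mathbb E(\|R\|_F^2+h\|R\|^2)\lesssim k\nu$.

The matrix $\Psi^*Q$ is a $2h\times h$ Gaussian matrix independent of $\Omega$. So (G2) gives the first two claims.

Given $\Omega$, the matrix $\Psi^*R$ is independent of $\Psi^*Q$. Now $N=T\Psi^*R$ depends only on the component of $\Psi^*R$ in the range of $\Psi^*Q$. The residual in step 5 is the orthogonal component. This gives the stated representation.

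The remaining bounds follow from (G1) and
$$\mathbb E\|\Gamma'R\|\asymp(\|R\|_F^2+h\|R\|^2)^{1/2}.$$
For the lower estimate here, consider one row of $\Gamma'R$ and the image of a leading right singular vector of $R$. ∎

By orthogonality,
$$\mathcal E(A,\hat A)=\sum_{i\le p}d_i-\sum_{i\text{ kept}}g_i,\qquad g_i=\|B^*\hat u_i\|^2-\|N^*\hat u_i\|^2. \tag{A.2}$$
Since $A^*A=B^*B+R^*R$, we have $d_i-\|R\|^2\le\sigma_i(B)^2\le d_i$. Work in an ordered eigenbasis of $BB^*$, and put $\Lambda=\operatorname{diag}(d_1,\dots,d_h)$. Then $BB^*\preceq\Lambda$ and
$$XX^*=\Lambda+W+\Xi,\qquad W=NB^*+BN^*,\qquad\|\Xi\|\le\|R\|^2+\|N\|^2 .$$
For $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi=p$, define
$$\mathcal L(\Pi)=\sum_{i\le p}d_i-\sum_id_i\Pi_{ii}
=\sum_{i\le p}(d_i-\mu)(1-\Pi_{ii})+\sum_{j>p}(\mu-d_j)\Pi_{jj}. \tag{A.3}$$

### A.2. A deterministic bound

In this subsection and the next, assume $\mu>2\nu$. Since $d_{h+1}\le\nu$, the count $m(t)$ involves only indices up to $h$ when $t\le\mu/2$.

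For $x>0$, put $\zeta^2=\mu x/h$, and define $w>0$ and $D=\operatorname{diag}(D_1,\dots,D_h)$ by
$$D_i=|d_i-\mu|+w,\qquad w=x+\zeta^2\sum_{i\le h}D_i^{-1}. \tag{A.4}$$
Also put
$$n(x)=\min(h,w^2/\zeta^2),\qquad 
\varphi(x)=px+\sum_{\mathcal N}\frac{\Delta_{ij}}{m(2\Delta_{ij})+\Delta_{ij}^2/\zeta^2}.$$
We have $n(x)\ge1$, because $D_p=w$. Since $w/x$ decreases with $x$, we have $n(2x)\le2n(x)$. The function $\varphi$ is increasing, $\varphi(x)/x$ is nonincreasing, and $\varphi(\nu)\le\Phi_k$.

Equation (A.4) implies, for every $t\ge0$,
$$\#\{i\le h:|d_i-\mu|\le t\}\le(t+w)w/\zeta^2. \tag{A.5}$$
Let $\mathcal P=\{(i,j):i\le p<j\le h,\ \Delta_{ij}\ge0.8w\}$. For pairs in $\mathcal P\cap\mathcal N$, (A.5) gives $m(2\Delta_{ij})\lesssim\Delta_{ij}^2/\zeta^2$. The other pairs in $\mathcal P$ have $\zeta^2/\Delta_{ij}\le4x/h$, and there are at most $ph$ of them. As $D_i+D_j\ge\Delta_{ij}$, we obtain
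$$\sum_{\mathcal P}\frac{\zeta^2}{D_i+D_j}\lesssim\varphi(x). \tag{A.6}$$

Let $\bar W_j^2$ be the largest average of $W_{ij}^2$ over an interval of indices $i$ that contains $p$ and on which $|d_i-\mu|\le1.2w$. Define
$$Z_x=\sum_{\mathcal P}\frac{W_{ij}^2+\bar W_i^2+\bar W_j^2}{D_i+D_j}.$$
Suppose that steps 7 and 8 are run with $x$ in place of $\hat\nu$. Let $J_x$ be the set of indices treated as tied. Let $\Pi_x$ be the projector onto the selected vectors, averaged over the random subset. Call $x$ *admissible* if
$$\|D^{-1/2}WD^{-1/2}\|\le0.01\quad\text{and}\quad\|\Xi\|\le0.01x .$$

**Lemma A.2.** *If $x$ is admissible, then $|J_x|\lesssim n(x)$ and $\mathcal L(\Pi_x)\lesssim\varphi(x)+Z_x$.*

*Proof.* *Step 1: locating the tied indices.* Since $w\ge x$, we have $\pm(W+\Xi)\preceq0.02D$. The maps $d\mapsto d\pm0.02(|d-\mu|+w)$ are increasing, so $|\theta_i-d_i|\le0.02D_i$. In particular,
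$$|\theta_p-\mu|\le0.02w,\qquad \big||\theta_i-\theta_p|-|d_i-\mu|\big|\le0.04D_i .$$
The right side of step 7, evaluated at $w$, therefore lies in $[0.9w,1.1w]$. By monotonicity, so does $\hat w$. It follows that
$$|d_i-\mu|\le1.2w\quad(i\in J_x),\qquad |d_i-\mu|\ge0.8w\quad(i\notin J_x). \tag{A.7}$$
With (A.5), this proves the first claim. Write $J_x=\{p_-+1,\dots,p_+\}$.

*Step 2: truncation at either end of $J_x$.* Let $s\in\{p_-,p_+\}$. Let $\hat P_s$ project onto $\hat u_1,\dots,\hat u_s$, and put $\mathcal L_s=\sum_{i\le s}d_i-\operatorname{tr}(\hat P_s\Lambda)$. We claim that
$$\mathcal L_s\lesssim sx+\sum_{i\le s<j\le h}\frac{\zeta^2+W_{ij}^2}{D_i+D_j}. \tag{A.8}$$
This is trivial for $s=0$ or $s=h$. Otherwise, by (A.7), there is $\mu_s\in\{d_s,d_{s+1}\}$ with $|\mu_s-\mu|\le1.2w$.

Let $V$ be $\hat P_s$ minus the projector onto the first $s$ coordinates, and put $v_i=|V_{ii}|=\sum_jV_{ij}^2$. Since $\operatorname{tr}V=0$,
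$$\sum_{i\le s}v_i=\sum_{i>s}v_i=:v,\qquad \mathcal L_s=\sum_i|d_i-\mu_s|v_i,\qquad \sum_iD_iv_i\le\mathcal L_s+4.4wv .$$
The optimality of $\hat P_s$ for $XX^*$ gives $\mathcal L_s\le\operatorname{tr}(V(W+\Xi))$. The two diagonal blocks of $V$ are semidefinite, so they contribute at most $0.02\sum_iD_iv_i$. For the off-diagonal blocks, use $2|yz|\le\beta y^2+z^2/\beta$ with $y=V_{ij}$ and $\beta=0.01(D_i+D_j)$. The result is
$$\mathcal L_s\le0.03(\mathcal L_s+4.4wv)+100\sum_{i\le s<j}\frac{(W+\Xi)_{ij}^2}{D_i+D_j}.$$
The entries of $\Xi$ contribute $O(s\|\Xi\|^2/w)=O(sx)$.

Let $a_s$ and $b_s$ count the indices with $|d_i-\mu_s|\le w$ and $i\le s$ or $s<i\le h$, respectively. Then $wv\le w\min(a_s,b_s)+\mathcal L_s$, and the resulting multiples of $\mathcal L_s$ can be moved to the left side. Each counted index has $D_i\le3.2w$, and every index has $D_j\ge w$. Splitting the sum in (A.4) at $s$ therefore gives
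$$w\min(a_s,b_s)\lesssim sx+\sum_{i\le s<j}\frac{\zeta^2}{D_i+D_j}.$$
This proves (A.8).

*Step 3: averaging over the tie.* Put $a=p-p_-$, $b=p_+-p$ and $\pi=a/(a+b)$. Then $\Pi_x=(1-\pi)\hat P_{p_-}+\pi\hat P_{p_+}$, and
$$\mathcal L(\Pi_x)=(1-\pi)\mathcal L_{p_-}+\pi\mathcal L_{p_+}+\frac1{a+b}\sum_{p_-<i\le p<j\le p_+}\Delta_{ij}. \tag{A.9}$$
By (A.7), every pair $i\le p<j\le h$ with an index outside $J_x$ belongs to $\mathcal P$. For $j>p_+$,
$$\pi\sum_{i\in J_x}\frac{\zeta^2+W_{ij}^2}{D_i+D_j}\le\frac{a(\zeta^2+\bar W_j^2)}{D_j}\lesssim\sum_{p_-<i\le p}\frac{\zeta^2+\bar W_j^2}{D_i+D_j}.$$
The symmetric estimate holds for each $i\le p_-$, with $1-\pi$ and $b$ in place of $\pi$ and $a$. Also $(1-\pi)p_-+\pi p_+=p$. Hence (A.8) and (A.6) bound the first two terms of (A.9) by $O(\varphi(x)+Z_x)$.

The last term of (A.9) is at most $2.4w\min(a,b)$. We consider three cases.

- If $\mu\le10w$, then $w\le x(1+\mu/w)\le11x$, and the term is $O(px)$.
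- If $a+b\le w^2/(2\zeta^2)$, then (A.4) gives $w/2\le x+\zeta^2\sum_{i\notin J_x}D_i^{-1}$. Each index outside $J_x$ forms pairs in $\mathcal P$ with at least $\min(a,b)$ indices inside it. So the term is $O(\varphi(x))$ by (A.6).
- Otherwise, every pair in the sum with $\Delta_{ij}>0$ lies in $\mathcal N$. By (A.5), it satisfies $m(2\Delta_{ij})+\Delta_{ij}^2/\zeta^2\lesssim w^2/\zeta^2\lesssim a+b$. The term is again $O(\varphi(x))$. ∎

### A.3. Averaging over the sketches

Condition on $\Omega$, $\Psi^*Q$ and $\Gamma'$, so that only $\Gamma$ is random. Fix $x\ge c_1\nu_0$.

For unit vectors $y$ and $z$, the Gaussian variable $y^*Wz$ has standard deviation at most $\eta(\|B^*y\|+\|B^*z\|)$. We also have $\eta^2\le x/h$ and $d_i\le\mu+D_i$. So $W_{ij}$ has variance $O(\zeta^2+x(D_i+D_j)/h)$. Similarly, the entries used in $\bar W_j$ have a covariance matrix of norm $O(s_j)$, where $s_j=\zeta^2+xD_j/h$.

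Take those entries with $|i-p|\le2^q$, sum their squares, and divide by $2^q$. The result has mean $O(s_j)$ and standard deviation $O(2^{-q/2}s_j)$. Up to a constant, the maximum over $q\ge0$ bounds $\bar W_j^2$. Summing the deviations over $q$ gives $(\mathbb E\bar W_j^4)^{1/2}\lesssim s_j$. With (A.6), this yields
$$(\mathbb EZ_x^2)^{1/2}\lesssim\varphi(x). \tag{A.10}$$

Next, $\|D^{-1/2}WD^{-1/2}\|\le2\|M_1\Gamma M_2\|$, where $M_1=D^{-1/2}\tilde T$ and $M_2=RB^*D^{-1/2}$. Both $\|M_1\|^2\|M_2\|_F^2$ and $\|M_1\|_F^2\|M_2\|^2$ are at most
$$\frac{\eta^2}{w}\Big(h+\mu\sum_iD_i^{-1}\Big)=\frac{h\eta^2}{x}\le\frac{\nu_0}{x}.$$
Furthermore,
$$\|M_1\|^2\|M_2\|^2\le\frac{\eta^2}{w}\Big(1+\frac\mu w\Big)\le\frac{2\nu_0}{x\,n(x)}.$$
For large $c_1$, (G1) and (A.1) now give
$$\mathbb P\{x\text{ is not admissible}\}\le2e^{-c\,n(x)\,x/\nu_0}. \tag{A.11}$$

To handle an inadmissible $\hat\nu$, we use the comparison
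$$\mathcal L(\Pi_{\hat\nu})\le|J_x|\,\mathcal L(\Pi_x)\qquad(x\ge\hat\nu). \tag{A.12}$$
To see this, let $p_\pm$ and $\pi$ refer to $J_x$. Since $J_{\hat\nu}\subseteq J_x$, we have $\hat P_{p_-}\preceq\Pi_{\hat\nu}\preceq\hat P_{p_+}$. If $\pi=1$, then $\Pi_{\hat\nu}=\Pi_x$. Otherwise $\pi$ and $1-\pi$ are both at least $1/|J_x|$, so
$$\Pi_{\hat\nu}\preceq|J_x|\Pi_x,\qquad I-\Pi_{\hat\nu}\preceq|J_x|(I-\Pi_x).$$
Now (A.12) follows from (A.3).

Put $x_q=2^q\max(\hat\nu,c_1\nu_0)$ for $q\ge0$. By (A.11), some $x_q$ is admissible almost surely. Apply Lemma A.2 to the first one, using (A.12) unless it equals $\hat\nu$.

By the Cauchy–Schwarz inequality, (A.10) and (A.11), the contribution of an index $q\ge1$ to $\mathbb E\mathcal L(\Pi_{\hat\nu})$ is at most a constant times
$$n(x_{q-1})\,e^{-c2^qn(x_{q-1})}\,2^q\varphi(x_0).$$
These contributions sum to $O(\varphi(x_0))$. The contribution of $q=0$ is at most a constant times
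$$\big(1+h\,\mathbf 1\{\hat\nu<c_1\nu_0\}\big)\varphi(x_0).$$
By (A.1), the event in the indicator has probability at most $e^{-ch}$ over $\Gamma'$, and on it $x_0=c_1\nu_0$. Finally, $\varphi(x_0)\le(1+x_0/\nu)\Phi_k$ and $\mathbb Ex_0\lesssim\nu$. Removing the conditioning gives $\mathbb E\mathcal L(\Pi_{\hat\nu})\lesssim\Phi_k$.

Every index has $g_i\ge\hat u_i^*\Lambda\hat u_i-\|R\|^2-\|N\|^2$. An index dropped in step 9 has $g_i\le(\sqrt{\hat\nu}+\|N\|)^2$. Therefore (A.2) gives
$$\mathbb E\,\mathcal E(A,\hat A)\le\mathbb E\mathcal L(\Pi_{\hat\nu})+O(p\nu)\lesssim\Phi_k .$$

### A.4. The case $\mu\le2\nu$

Put $p_0=\#\{i:d_i>2\nu\}$, so that $p_0<p$, and let $y=\nu+\hat\nu+\|N\|^2+\|R\|^2$. Then $\mathbb Ey\lesssim\nu$. Since $|\sqrt{\theta_i}-\lambda_i|\le\|R\|+\|N\|$, we have $\theta_p\lesssim y$. Step 7 gives $\hat\nu\le\hat w\le\hat\nu(1+\theta_p/\hat w)$, so $\hat w\lesssim y$.

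Let $s=\min(p_0,\#\{i:\theta_i>\theta_p+\hat w\})$. The indices $1,\dots,s$ are kept, and both $d_{s+1}$ and $\theta_{s+1}$ are $O(y)$. Hence
$$\sum_{i\le s}\sigma_i(B)^2-\|\hat P_sB\|_F^2\le\|(I-\hat P_s)[\![B]\!]_s\|_F^2\le s\big(\sqrt{\theta_{s+1}}+\|N\|\big)^2\lesssim sy .$$
Any other kept index has $g_i\ge0$ if $\hat\nu\ge4\|N\|^2$, and always has $g_i\ge-\|N\|^2$. By (A.2),
$$\mathcal E(A,\hat A)\lesssim p_0y+\sum_{p_0<i\le p}d_i+p\|N\|^2\,\mathbf 1\{\hat\nu<4\|N\|^2\}.$$
The first two terms have mean $O(\Phi_k^{\rm rg})$.

Given $\Omega$ and $\Psi^*Q$, Lemma A.1 bounds the mean of the last term by $O(p\nu_0e^{-c\nu_0/\eta^2})$. This is $O(\eta^2)$, because $p\le\nu_0/\eta^2$. Finally, $\eta^2\le\min(\gamma^2d_1,\nu_0)$, so $\mathbb E\eta^2\lesssim\min(d_1,\nu)\le\Phi_k^{\rm rg}$. This proves Theorem 4.1. ∎

## Appendix B. Proof of Theorem 4.2

Apart from the loss $\mathcal L$ in (A.3), the auxiliary symbols of Appendix A are not carried over. Since $\mathrm{OPT}_k\ge\mathrm{OPT}_{2k}$, we may assume $k\ge2$ at the cost of doubling $L$.

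Let $s=L_0k$, where $L_0\ge100$ is a large absolute integer. We prove that $\mathrm{OPT}_k\gtrsim\Phi_{5s}$. Put $\tau=\tau_{5s}$ and assume $\tau>0$, since otherwise there is nothing to prove.

### B.1. Reduction to three small matrices

Let $\Sigma$ be the $r\times r$ diagonal matrix of nonzero singular values, and let $\Omega,\Psi$ be independent $r\times k$ standard Gaussian matrices. Put
$$H=\Omega^*\Sigma^2\Omega,\qquad G=\Psi^*\Sigma^2\Psi,\qquad C=\Psi^*\Sigma\Omega,$$
$$U=\Sigma\Omega H^{-1/2},\qquad B=U^*\Sigma\,(\Sigma\Psi G^{-1/2}).$$
Thus $B$ is the compression of $\Sigma$ to the two sketched spaces, and $\sigma_i(B)\le\lambda_i$.

**Lemma B.1.**

*(a) $\mathrm{OPT}_k\ge\sum_{i\le p}\mathbb E\,(d_i-\sigma_i(B)^2)$.*

*(b) There is a $k\times p$ matrix $X$, depending only on $(H,G,C)$, such that $\Pi=(\Sigma\Omega X)(\Sigma\Omega X)^*$ is an orthogonal projector of rank $p$ and $\mathrm{OPT}_k\ge\mathbb E\mathcal L(\Pi)$.*

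*Proof.* Define the convex function
$$f(M)=\sum_{i\le p}\sigma_i(M)^2=\max_{\operatorname{rank}\hat M\le p}\big(2\langle M,\hat M\rangle-\|\hat M\|_F^2\big).$$
Give the $n\times n$ matrix $A$ independent Haar distributed left and right singular vectors. Fix the randomness of the method, and enlarge its test matrices to rank $k$ if necessary. The smallest possible mean excess error is then
$$f(\Sigma)-\mathbb Ef(\mathbb E[A\mid\text{data}]).$$
By invariance, this value does not depend on the test matrices. We may therefore use independent Gaussian test matrices $\Omega_n,\Psi_n$. The data are $(\Omega_n,\Psi_n,Y_c,Y_r)$, with $Y_c=A\Omega_n$ and $Y_r=A^*\Psi_n$.

The joint law is invariant under orthogonal changes of basis on each side. Averaging over these compact groups gives an equivariant version of the conditional mean. This version is fixed by all orthogonal maps that fix the data. Hence
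$$\mathbb E[A\mid\text{data}]=\mathbb E[P_cAP_r\mid\text{data}],$$
where $P_c$ and $P_r$ project onto the ranges of $[\Psi_n\ Y_c]$ and $[\Omega_n\ Y_r]$.

As $n\to\infty$ with $r$ fixed, the ranges of $\Psi_n$ and $\Omega_n$ become orthogonal to the range and co-range of $A$. Therefore $P_cAP_r$ differs by $o(1)$ in probability from
$$(Y_cH^{-1/2})\,B\,(Y_rG^{-1/2})^*.$$
Here $\Omega$ and $\Psi$ are the coordinates of $\Omega_n$ and $\Psi_n$ along the singular vectors. All these matrices are bounded, and the two outer factors are known and have orthonormal columns. So
$$\mathbb Ef(\mathbb E[A\mid\text{data}])=\mathbb Ef(\mathbb E[B\mid\text{data}])+o(1).$$

The matrix $B$ is invariant under the changes of basis. Its conditional mean therefore depends only on the Gram matrices of $[\Psi_n\ Y_c]$ and $[\Omega_n\ Y_r]$. These consist of $H$, $G$, $C$, $\Psi_n^*\Psi_n$ and $\Omega_n^*\Omega_n$.

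Now $\Psi_n^*\Psi_n$ is $\Psi^*\Psi$ plus an independent Wishart matrix with $n-r$ degrees of freedom. After centering and division by $\sqrt n$, this Wishart law converges in total variation to a Gaussian law. A fixed translation thus changes it by $o(1)$. The same holds for $\Omega_n^*\Omega_n$. Up to $o(1)$ in total variation, these two statistics are independent of $(\Omega,\Psi)$. In the variational formula for $f$, we may restrict to estimators with $\|\hat M\|\le\lambda_1$. It follows that
$$\mathrm{OPT}_k\ge f(\Sigma)-\mathbb Ef(\bar B),\qquad\bar B=\mathbb E[B\mid H,G,C].$$

Jensen's inequality gives (a). For (b), let $X_0$ contain $p$ leading left singular vectors of $\bar B$, and put $X=H^{-1/2}X_0$. Then
$$\mathbb Ef(\bar B)\le\mathbb E\|X_0^*B\|_F^2\le\mathbb E\|X_0^*U^*\Sigma\|_F^2=\mathbb E\operatorname{tr}(\Pi\Sigma^2).\qquad∎$$

### B.2. The range term

Subscripts on $\Sigma$, $\Omega$ and $\Psi$ select the corresponding diagonal entries or rows. For each fixed $j$, with probability at least $0.99$,
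$$\Omega_{>j}^*\Sigma_{>j}^2\Omega_{>j}\succeq\tfrac12\tau_{j+s}^2I. \tag{B.1}$$
Indeed, cap the entries of $\Sigma_{>j}^2$ at $d_{j+s}$. The capped matrix $M$ has $\operatorname{tr}M\ge\max(s\|M\|,\tau_{j+s}^2)$. So (G3) gives (B.1) when $L_0$ is large.

**Lemma B.2.** *We have $\mathrm{OPT}_k\gtrsim\sum_{i\le p}\min(d_i,\tau_{2s}^2/k)$.*

*Proof.* Fix $i\le p$. By Lemma B.1(a), it suffices to show that $d_i-\sigma_i(B)^2\gtrsim\min(d_i,\tau_{2s}^2/k)$ with probability at least $1/2$.

Suppose first that $\lambda_s\ge\lambda_i/2$. Then $\tau_{i-1}^2\ge sd_i/8$. Apply (G3) to $\Omega_{\ge i}$, to $\Psi_{\ge i}$, and to the two matrices side by side. With probability at least $0.97$, we get $H,G\succeq\frac12\tau_{i-1}^2I$ and
$$\|\Omega_{\ge i}^*\Sigma_{\ge i}^3\Psi_{\ge i}\|\lesssim\sqrt k\,d_i\tau_{i-1}+k\lambda_i^3,$$
with a constant independent of $L_0$. The first $i-1$ rows contribute a matrix of rank less than $i$ to $B=H^{-1/2}\Omega^*\Sigma^3\Psi G^{-1/2}$. Hence $\sigma_i(B)\le\lambda_i/2$ when $L_0$ is large. We now fix such an $L_0$.

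Suppose instead that $\lambda_s<\lambda_i/2$. Consider unit vectors $u=\Sigma\Omega x$ whose first $i-1$ entries vanish. By (G3) and (B.1), with probability at least $0.98$ all of them satisfy
$$\|u_{\le s}\|^2\lesssim kd_i\|x\|^2,\qquad\|u_{>s}\|^2\ge\tfrac12\tau_{2s}^2\|x\|^2 .$$
Therefore $\|u_{>s}\|^2\gtrsim\min(1,\tau_{2s}^2/(kd_i))$. Also
$$u^*\Sigma^2u\le d_i\big(1-\tfrac34\|u_{>s}\|^2\big).$$
These vectors fill the unit sphere of a subspace of codimension at most $i-1$ in the range of $U$. The minimax principle and $\sigma_i(B)\le\sigma_i(U^*\Sigma)$ complete the proof. ∎

In particular, $\mathrm{OPT}_k\gtrsim\Phi_{5s}^{\rm rg}$.

For fixed $i$, at most $m(t)$ indices $j>p$ have $\Delta_{ij}\in(t/2,t]$. Together they contribute at most $t$ to the cluster term. Summing over dyadic $t$ shows that $\Phi_{5s}^{\rm cl}\le p\mu$. So Lemma B.2 proves the theorem if $\mu\le4\tau_{2s}^2/k$.

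From now on, assume $\mu>4\tau_{2s}^2/k$, and rescale so that $\mu=1$. Then
$$d_{3s}<1/4,\qquad\tau^2\le k. \tag{B.2}$$

### B.3. The tail hides rotations of a cluster

Fix $0<t\le1/4$. Let $\mathcal I=\{i:|d_i-1|\le t\}$, and suppose $m=|\mathcal I|\ge2$. By (B.2), all indices in $\mathcal I$ are below $3s$, so $m\lesssim k$. Put
$$\kappa_t=\frac1{m+k^2t^2/\tau^2}.$$

**Lemma B.3.** *Let $\Pi$ be as in Lemma B.1(b), and let $\Pi_{\mathcal I}$ be its principal submatrix on $\mathcal I$. On an enlarged probability space there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1/2$ such that, for every $j\in\mathcal I$,*
$$\mathbb E\,\Pi_{jj}\ge c\kappa_t\,\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}\Pi_{\mathcal I}],\qquad 
\mathbb E(1-\Pi_{jj})\ge c\kappa_t\,\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}(I-\Pi_{\mathcal I})].$$

*Proof.* *Step 1: side information.* Each of $H$, $G$ and $C$ is a sum over the rows of $\Omega$ and $\Psi$. We use three disjoint groups of rows: the cluster $\mathcal I$, the group $b=\{3s+1,\dots,4s\}$, and the group $a=\{4s+1,\dots,r\}$. Reveal all other rows of $\Omega$ and $\Psi$, and also reveal $\Omega_a$ and $\Omega_b$. Put $\delta=\lambda_{4s}>0$.

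For the cluster, draw an independent Haar distributed orthogonal $m\times m$ matrix $O$, and reveal
$$E=O\Sigma_{\mathcal I}\Omega_{\mathcal I},\qquad F=O\Sigma_{\mathcal I}\Psi_{\mathcal I}.$$
Put $K=O\Sigma_{\mathcal I}^{-1}O^*$, so that $\|K-I\|\le t$. The cluster contributes $E^*E$, $F^*F$ and $F^*KE$ to $H$, $G$ and $C$.

For group $a$, write $\Sigma_a\Omega_a=JH_a^{1/2}$, where $J$ has orthonormal columns. Write $\Psi_a=Jg+\Psi_\perp$ with $J^*\Psi_\perp=0$, and reveal $\Psi_\perp$. The $k\times k$ matrix $g$ remains standard Gaussian. This group contributes $g^*H_a^{1/2}$ to $C$ and $G_a(g)=\Psi_a^*\Sigma_a^2\Psi_a$ to $G$.

For group $b$, all singular values are at least $\delta$. So we can write $\Sigma_b\Psi_b=Z_0+\delta\Gamma_0$, where $\Gamma_0$ is standard Gaussian and independent of $Z_0$. Reveal $Z_0$ and the component of $\Gamma_0$ in the range of $\Omega_b$. The contribution of this group to $C$ is now known.

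In an orthonormal basis, the component of $\Sigma_b\Psi_b$ orthogonal to that range is $\delta(M+\Gamma)$. Here $M$ is known, and $\Gamma$ is a $q\times k$ standard Gaussian matrix with $q=s-k$. Take the polar decomposition $M+\Gamma=\Theta S^{1/2}$, and reveal $\Theta$. The unknown part of the contribution of group $b$ to $G$ is $\delta^2S$.

Let $\mathcal F$ be the $\sigma$-field generated by $C$, $G$ and everything revealed. Then $H$ and $X$ are $\mathcal F$-measurable.

*Step 2: the posterior density.* In polar coordinates, Lebesgue measure on $q\times k$ matrices is proportional to $\det(S)^{(q-k-1)/2}\,dS\,d\Theta$ [8, Thm. 2.1.14]. For fixed $O$, the map $(g,S)\mapsto(C,G)$ is triangular, and its Jacobian depends only on $H_a$ and $\delta$. Its inverse has the form
$$g=g_0-H_a^{-1/2}E^*KF,\qquad S=S_0-G_a(g)/\delta^2, \tag{B.3}$$
where $g_0$ and $S_0$ are $\mathcal F$-measurable.

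Given $\mathcal F$, the density of $O$ with respect to Haar measure is therefore proportional to $e^{-V(K)}\mathbf 1\{S\succ0\}$. Here $V=V_1+V_2+V_3$, with (B.3) substituted into
$$V_1=\tfrac12\|KE\|_F^2+\tfrac12\|KF\|_F^2-2k\log\det K,\qquad V_2=\tfrac12\|g\|_F^2,$$
$$V_3=\tfrac12\|\Theta S^{1/2}-M\|_F^2-\tfrac{q-k-1}2\log\det S .$$

*Step 3: derivatives of $V$.* Regard $V$ as a function of a symmetric matrix $K$. At the true value of $K$, let $\beta$ be the spectral norm of its gradient. Let $\alpha\ge0$ be the smallest number such that its Hessian is at most $\alpha\|\cdot\|_F^2$. By (B.1), the event $\mathcal G_0=\{H_a\succeq\frac12\tau^2I\}$ has probability at least $0.99$. It belongs to $\mathcal F$. We claim that
$$\mathbb E[\mathbf 1_{\mathcal G_0}\alpha]\lesssim k^2/\tau^2,\qquad 
\mathbb E[\mathbf 1_{\mathcal G_0}\beta]\lesssim\sqrt m\,k/\tau. \tag{B.4}$$

The Hessian of $V_1$ has norm $O(\|E\|^2+\|F\|^2+k)$, with mean $O(k)$. Its gradient is the symmetric part of
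$$O\big(\Omega_{\mathcal I}\Omega_{\mathcal I}^*+\Psi_{\mathcal I}\Psi_{\mathcal I}^*-2kI\big)O^*K^{-1}.$$
By (G3), this has mean norm $O(\sqrt{km})$. Since $\tau^2\le k$, both bounds are within (B.4).

For the other terms, put $\omega=\sigma_{\min}(M+\Gamma)$ and $N=J^*\Sigma_a^2\Psi_a/\delta^2$, and define
$$\chi=1+\frac{\|g\|+\|\Gamma\|+\|N\|}{\sqrt k}+\frac{\sqrt k}{\omega}.$$
Projecting away the range of $M$ shows that $\omega$ is at least the smallest singular value of a $(q-k)\times k$ standard Gaussian matrix. Also $\|\Sigma_a\|\le\delta$. So (G1) and (G2) give $\mathbb E\chi^6\lesssim1$, however large $M$ is.

Let $S$ move along a line in direction $\dot S$. Then $R=S^{1/2}$ satisfies
$$R\dot R+\dot RR=\dot S,\qquad R\ddot R+\ddot RR=-2\dot R^2 .$$
The solution operator of these equations is $Y\mapsto\int_0^\infty e^{-uR}Ye^{-uR}\,du$. It has norm at most $1/(2\omega)$ in every unitarily invariant norm. At the true point $\Theta R-M=\Gamma$, so
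$$\dot V_3=\langle\Gamma,\Theta\dot R\rangle-\tfrac{q-k-1}2\operatorname{tr}(S^{-1}\dot S),$$
$$\ddot V_3=\|\dot R\|_F^2+\langle\Gamma,\Theta\ddot R\rangle+\tfrac{q-k-1}2\|S^{-1/2}\dot SS^{-1/2}\|_F^2 .$$
Using the duality of the spectral and nuclear norms, we obtain
$$\|\nabla_SV_3\|\le\frac{\|\Gamma\|}{\omega}+\frac q{\omega^2}\lesssim\chi^2,\qquad 
\ddot V_3\le\Big(\frac1{\omega^2}+\frac{\|\Gamma\|}{\omega^3}+\frac q{\omega^4}\Big)\|\dot S\|_F^2\lesssim\frac{\chi^4}k\|\dot S\|_F^2 .$$

Now let $g$ move along a line in direction $\dot g$. By (B.3), $\dot S=-(\dot g^*N+N^*\dot g)$ and $\|\ddot S\|_*\le2\|\dot g\|_F^2$. As a function of $g$, the sum $V_2+V_3$ therefore has Hessian at most $O(\chi^6)\|\cdot\|_F^2$. Its gradient is $Y=g-2N\nabla_SV_3$, and $\|Y\|\lesssim\chi^3\sqrt k$.

Finally, $g$ is affine in $K$. On $\mathcal G_0$, the Hessian of $V_2+V_3$ in $K$ is at most $O(\chi^6\|E\|^2\|F\|^2/\tau^2)\|\cdot\|_F^2$. The gradient in $K$ is the symmetric part of $-EH_a^{-1/2}YF^*$.

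At the true point, $\chi$ and $Y'=H_a^{-1/2}Y$ depend only on groups $a$ and $b$. They are thus independent of $\Omega_{\mathcal I}$ and $\Psi_{\mathcal I}$. This gives the first bound in (B.4). Two applications of (G1), conditionally on those groups, give
$$\mathbb E\|\Omega_{\mathcal I}Y'\Psi_{\mathcal I}^*\|\lesssim\sqrt m\,\|Y'\|_F+m\|Y'\|\lesssim\sqrt{km}\,\|Y'\| .$$
On $\mathcal G_0$ we have $\|Y'\|\lesssim\chi^3\sqrt k/\tau$, which gives the second bound.

By (B.4) and Markov's inequality, there is an event $\mathcal G\in\mathcal F$ of probability at least $1/2$ on which
$$\mathbb E[m+\alpha t^2+\beta t\mid\mathcal F]\lesssim1/\kappa_t. \tag{B.5}$$

*Step 4: integration by parts.* Condition on $\mathcal F$, assume that $\mathcal G$ holds, and write $\mathbb E'$ for the conditional expectation. Fix a unit vector $y\in\mathbb R^m$, which may depend on $\mathcal F$. Let $u$ be the column of $O$ with index $j$. Put
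$$z=y^*u,\qquad W=yu^*-uy^*,$$
and let $\xi$ denote differentiation along the vector field $O\mapsto WO$. Then
$$\xi u=y-zu,\qquad\xi z=1-z^2,\qquad\xi W=-zW .$$

The divergence of this field with respect to Haar measure is $-(m-1)z$. To see this, take $y=e_1$, so that $W=\sum_{i\ge2}u_i(e_1e_i^*-e_ie_1^*)$. The rotation generated by $e_1e_i^*-e_ie_1^*$ preserves Haar measure, and the derivative of $u_i$ along it is $-z$.

The posterior density contains the factor $\det(S)^{(q-k-1)/2}$, whose exponent exceeds $10$. The first two derivatives of $V$ grow at most like $\sigma_{\min}(S)^{-2}$ near the boundary of $\{S\succ0\}$. Integration by parts therefore has no boundary term. With $\psi=\xi V+(m-1)z$, it gives $\mathbb E'[\xi f]=\mathbb E'[f\psi]$ for $f=z$ and for $f=\psi$. Hence
$$1-\mathbb E'z^2=\mathbb E'[z\psi]\le(\mathbb E'z^2\cdot\mathbb E'\psi^2)^{1/2},\qquad 
\mathbb E'\psi^2\le m+\mathbb E'[\xi^2V]. \tag{B.6}$$

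In terms of commutators, $\xi K=[W,K-I]$ and $\xi^2K=-z\,\xi K+[W,\xi K]$. Since $\|W\|_*\le2$, both have nuclear norm $O(t)$. So $\xi^2V\lesssim\alpha t^2+\beta t$, uniformly in $y$. From (B.5) and (B.6),
$$\mathbb E'(y^*u)^2\gtrsim\kappa_t\qquad\text{for every unit vector }y. \tag{B.7}$$

To finish, note that $\Pi_{\mathcal I}=O^*PO$, where $P=EXX^*E^*$ is $\mathcal F$-measurable and $0\preceq P\preceq I$. Thus $\Pi_{jj}=u^*Pu$ and $1-\Pi_{jj}=u^*(I-P)u$. Apply (B.7) to the eigenvectors of $P$ and take expectations. ∎

### B.4. The cluster term

Define the nonincreasing function
$$\ell(t)=\sum_{i:\ d_i>1+t}(1-\Pi_{ii})+\sum_{j\le r:\ d_j<1-t}\Pi_{jj}.$$
By (A.3), $\mathcal L(\Pi)=\int_0^\infty\ell(t)\,dt$.

Let $t$ range over $1/4,1/8,\dots$. Among the indices with $|d_i-1|\le t$, let $a_t$ count those with $i\le p$, and let $b_t$ count those with $i>p$. Let $a_t'$ and $b_t'$ be the corresponding counts for $t/2<|d_i-1|\le t$. Since $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi=p$,
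$$\operatorname{tr}\Pi_{\mathcal I}\ge a_t-\ell(t),\qquad\operatorname{tr}(I-\Pi_{\mathcal I})\ge b_t-\ell(t).$$
Sum the bounds of Lemma B.3 over the $a_t'+b_t'$ indices. We may assume $c\le1$, and $\kappa_t(a_t'+b_t')\le1$. Hence
$$\mathbb E\,\ell(t/2)\ge\tfrac c2\,\kappa_t(a_tb_t'+a_t'b_t)-\mathbb E\,\ell(t).$$
This is trivial if $m(t)=1$. Since $\ell(t)\le\ell(t/2)$, Lemma B.1(b) yields
$$\mathrm{OPT}_k\ge\sum_t\frac t4\,\mathbb E\,\ell(t/2)\gtrsim\sum_tt\,\kappa_t(a_tb_t'+a_t'b_t). \tag{B.8}$$

Each pair $(i,j)\in\mathcal N$ has $\max(d_i-1,1-d_j)\in(t/2,t]$ for exactly one $t$. At most $a_tb_t'+a_t'b_t$ pairs belong to a given $t$. Each of them has $t/2<\Delta_{ij}\le2t$, and so $m(2\Delta_{ij})\ge m(t)$. Its summand in $\Phi_{5s}^{\rm cl}$ is therefore $O(t\kappa_t)$.

Thus (B.8) gives $\mathrm{OPT}_k\gtrsim\Phi_{5s}^{\rm cl}$. Together with Lemma B.2, this proves Theorem 4.2. ∎
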